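# Lower Bounds for Directional Gaussian Smoothing with Prescribed Frames

Claude

*Autonomous unpublished manuscript*

## Abstract

Directional Gaussian smoothing (DGS) replaces the gradient by smoothed derivatives along an orthonormal frame. On $\tau$-strongly convex, $L$-smooth functions on $\mathbb R^d$, its bias at radius $\sigma$ is at most $B=(L-\tau)\sigma\sqrt d$. We prove two lower bounds for methods that take their frames from a library of $n$ frames fixed before the objective. Let $\ell=1$ if $n=1$ and $\ell=\log(nd)$ otherwise, and let $c,C$ be absolute constants. A method may select and average frames adaptively, perturb them by $c/\ell$, vary the radii within a factor two of $\sigma$, and use any quadrature order.

First, if $\ell\le c\sqrt d$, there is an objective on which DGS descent, with any nonsummable steps of size at most $1/L$, has asymptotic distance at least $cB/(\tau\ell)$ from the minimizer. The upper bound is $B/\tau$.

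Second, if $(L-\tau)/(L+\tau)\ge C\ell^2/\sqrt d$, every randomized algorithm needs $e^{cd}$ evaluations in the worst case to find a DGS-gradient of norm at most $cB/\ell$. Norm $3B$ is reached at a dimension-independent linear rate, and an exact zero always exists. For one frame, both accuracy thresholds are therefore sharp up to absolute constants.

## 1. Introduction

Evolution strategies minimize a function $F:\mathbb R^d\to\mathbb R$ by following search directions computed from its values. The DGS-ES method of Zhang et al. (2020) smooths $F$ separately along $d$ orthogonal lines and evaluates each smoothed derivative by Gauss–Hermite quadrature. The resulting direction has no sampling error, which makes a large smoothing radius $\sigma$ attractive.

For strongly convex objectives, Zhang et al. prove convergence at a dimension-independent rate, but only to a neighborhood of the minimizer. To reach accuracy $\varepsilon$, their analysis needs $\sigma=O(\sqrt{\varepsilon/d})$, which gives up the large radius. Their algorithm also perturbs the frame and the radii whenever the DGS-gradient becomes small, and they name better frame exploration as a direction for improvement.

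This raises two questions. Can a better collection of frames shrink the neighborhood at a fixed radius? Can one at least reach a point where the DGS-gradient is small? Isotropic Gaussian smoothing preserves convexity, so its stationary points solve a convex problem. The DGS field need not be a gradient, as Zhang et al. observe, and no such argument is available.

We answer both questions for frames taken from a prescribed finite library. In the notation of the abstract, the contributions are:

- **A function that misleads the whole library everywhere.** It has small curvature and zero gradient at the origin. Yet along every line in a library direction, its increments are uniformly close to those of one nonzero linear function (Lemma 3).
- **A lower bound on the error floor.** For $\ell\le c\sqrt d$, the worst-case asymptotic error of DGS descent is $(L/\tau-1)\sigma\sqrt d$, up to a factor $O(\ell)$ (Theorem 1).
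- **An exponential barrier to stationarity.** For $(L-\tau)/(L+\tau)\ge C\ell^2/\sqrt d$, improving the easily attained DGS-gradient norm $3B$ to $cB/\ell$ takes exponentially many evaluations (Theorem 2). For libraries of polynomial size, this happens at condition number $1+o(1)$.

### 1.1. Related works

The closest results are upper bounds. Tran et al. (2023) extend the analysis of Zhang et al. (2020) to strongly convex functions with oscillating noise. Berahas et al. (2022; 2026) bound the bias of finite differences and the resulting convergence neighborhoods. For a single frame, it is elementary that a separable function can have bias of order $L\sigma\sqrt d$. The difficulty here is to defeat many unrelated frames simultaneously, at every point.

Kaya & Hashemi (2026) show that the mean field of an evolution strategy is always conservative only under spherically symmetric sampling. They also give a trigonometric objective with a repelling optimum. Lower bounds for minimization from exact values, such as Wu et al. (2026), concern a task of polynomial cost. To our knowledge, neither a lower bound for arbitrary frame libraries nor an oracle lower bound for DGS stationarity has been published.

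Several ideas are borrowed. Hidden paths for Brouwer fixed points are due to Hirsch et al. (1989). Rubinstein (2016) obtained constant accuracy in the Euclidean norm, and Bernasconi et al. (2026) use smooth Brouwer instances for min-max optimization. Our path map is a smooth variant of these constructions, with range in a cone over a chain of nearly orthogonal vectors, in the spirit of Lin & Sternfeld (1985). The argument that random directions must be discovered in order follows Woodworth & Srebro (2016) and Carmon et al. (2020).

Regularization by envelopes comes from Lasry & Lions (1986), and we use it in a form close to Azagra et al. (2018). The subset penalty in Lemma 3 resembles that of Foster & George (1994). The new step is to use this penalized envelope to obtain approximate invariance along all library directions, and thereby to place a hard fixed-point problem inside a convex objective.

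## 2. Background

A function is *$H$-smooth* if its gradient is $H$-Lipschitz. Fix $d\ge3$, $0<\tau<L$ and $\sigma>0$. Let $\mathcal F$ be the class of $\tau$-strongly convex, $L$-smooth functions on $\mathbb R^d$, and put

$$\kappa=\frac L\tau,\qquad \mu=\frac{L+\tau}2,\qquad \Lambda=\frac{L-\tau}2,\qquad \eta=\frac\Lambda\mu,\qquad B=(L-\tau)\sigma\sqrt d .$$

We use the standard fact that $f$ is $H$-smooth exactly when both $\frac H2\|\cdot\|^2\pm f$ are convex. Thus $F\in\mathcal F$ exactly when $F-\frac\mu2\|\cdot\|^2$ is $\Lambda$-smooth. The minimizer of $F$ is $x^*$. Norms of matrices and higher derivatives are operator norms.

A *rule* is a symmetric real random variable $Y$ with

$$\sigma^2/4\le \mathbb EY^2\le4\sigma^2,\qquad \mathbb EY^4\le3(\mathbb EY^2)^2.$$

It defines the smoothed derivative $\mathcal D[\phi]=\mathbb E[Y\phi(Y)]/\mathbb EY^2$. This covers Gaussian smoothing at any radius in $[\sigma/2,2\sigma]$, and its Gauss–Hermite approximation with any number $M\ge2$ of nodes (Zhang et al., 2020, Eqs. (6) and (9)).

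Suppose that $|\phi(u)-p_0-p_1u-p_2u^2|\le\sum_{m=0}^3\epsilon_m|u|^m$ for all $u$. Symmetry and the moment bounds give

$$|\mathcal D[\phi]-p_1|\le \frac{2\epsilon_0}\sigma+\epsilon_1+4\sigma\epsilon_2+12\sigma^2\epsilon_3. \tag{1}$$

A *frame* is an orthogonal matrix $\Xi$ with rows $\xi_1,\dots,\xi_d$. A frame and $d$ rules define the *DGS estimator*

$$G[F](x)=\sum_{i=1}^d\mathcal D_i\big[u\mapsto F(x+u\xi_i)\big]\,\xi_i .$$

It is linear in $F$, and it equals $\nabla F$ when $F$ is quadratic.

Fix a *library* of $n$ frames, with $\ell=1$ if $n=1$ and $\ell=\log(nd)$ otherwise. Fix also $\alpha\ge0$. An estimator is *admissible* if it is a finite convex combination of DGS estimators, each with a frame within distance $\alpha$ of a library frame. *DGS descent* is any iteration

$$x_{t+1}=x_t-\lambda_tG_t[F](x_t),\qquad 0<\lambda_t\le1/L,\qquad \sum_t\lambda_t=\infty, \tag{2}$$

with admissible $G_t$. The choices of $G_t$ and $\lambda_t$ may be random and may depend on $F$ in any way.

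The next two statements are routine. They provide the upper bounds against which our results are measured.

**Lemma 1.** *Let $h$ be $H$-smooth. Let $G,G'$ be DGS estimators with the same rules and with frames satisfying $\|\Xi'-\Xi\|\le\alpha$. Then, for every $x$,*

$$\|G[h](x)-\nabla h(x)\|\le2H\sigma\sqrt d,\qquad \|G'[h](x)-G[h](x)\|\le6\alpha H\sigma\sqrt d .$$

*In particular, $\|G[F]-\nabla F\|\le B$ for every $F\in\mathcal F$ and every admissible $G$.*

**Proof.** After subtracting an affine function, we may assume $h(x)=0$ and $\nabla h(x)=0$. Then

$$|h(x+u\xi_i)|\le Hu^2/2,\qquad |h(x+u\xi_i')-h(x+u\xi_i)|\le\alpha Hu^2 .$$

By (1), the vectors $q,q'$ of smoothed derivatives satisfy $\|q\|\le2H\sigma\sqrt d$ and $\|q'-q\|\le4\alpha H\sigma\sqrt d$. Now use $G'[h]-G[h]=\Xi'^\top(q'-q)+(\Xi'-\Xi)^\top q$. For the last claim, take $h=F-\frac\mu2\|\cdot\|^2$. ∎

**Proposition 1.** *Let $F\in\mathcal F$.*

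1. *Every run of (2) satisfies $\limsup_t\|x_t-x^*\|\le B/\tau$.*
2. *With $\lambda_t=1/L$, an iterate with $\|G_t[F](x_t)\|\le3B$ occurs within $O\big(1+\kappa\log_+[L(F(x_0)-F(x^*))/B^2]\big)$ steps.*
3. *For every admissible $G$, the field $G[F]$ has a zero.*
4. *For every admissible $G$, the map $x\mapsto x-G[F](x)/\mu$ is $\eta\sqrt d$-Lipschitz. If $\eta\sqrt d<1$, its iterates converge linearly to the zero.*

**Proof.** An exact gradient step contracts by $1-\lambda_t\tau$, so

$$\|x_{t+1}-x^*\|\le(1-\lambda_t\tau)\|x_t-x^*\|+\lambda_tB. \tag{3}$$

This gives part 1.

For part 2, smoothness gives $F(x_{t+1})\le F(x_t)-(\|\nabla F(x_t)\|^2-B^2)/(2L)$. As long as $\|\nabla F(x_t)\|>2B$, the optimality gap exceeds $2B^2/L$ and contracts by $1-3/(4\kappa)$. When this condition fails, $\|G_t[F](x_t)\|\le3B$.

For part 4, let $h=F-\frac\mu2\|\cdot\|^2$, so that the map is $-G[h]/\mu$. The function $u\mapsto h(x+u\xi)-h(y+u\xi)$ is $\Lambda\|x-y\|$-Lipschitz. Hence (1) gives $\|G[h](x)-G[h](y)\|\le\Lambda\sqrt d\,\|x-y\|$.

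In particular, $G[F]$ is continuous. By (3), $x\mapsto x-G[F](x)/L$ maps the closed ball of radius $B/\tau$ about $x^*$ into itself. Brouwer's theorem gives part 3. ∎

## 3. Lower bounds for directional Gaussian smoothing

In §3.1 we build a function on which all library frames report approximately the same false gradient. In §3.2 we build a smooth map whose approximate fixed points are hidden at the end of a long path. The theorems are proved in §3.3.

### 3.1. The false-gradient function

Let $\mathcal U$ be the set of rows of the library frames, so $|\mathcal U|\le nd$. Choose coordinates in which the first frame is the identity. For $S\subseteq\mathcal U$, let $P_S$ be the orthogonal projection onto $\operatorname{span}S$. Put $\nu=8\ell/d$ and

$$\mathcal W=\big\{w\in\{\pm d^{-1/2}\}^d:\ \|P_Sw\|^2\le\nu|S|\ \text{ for all }S\subseteq\mathcal U\big\}.$$

**Lemma 2.** *The set $\mathcal W$ contains at least half of the sign vectors. If $w$ is uniform on $\mathcal W$, then for every fixed $x$ and $a>0$,*

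$$\Pr\big(|\langle w,x\rangle|>a\|x\|\big)\le4e^{-a^2d/2}. \tag{4}$$

**Proof.** If $n=1$, every sign vector has $\|P_Sw\|^2=|S|/d$. Otherwise let $N=nd\ge6$. For a uniform sign vector $w$ and an independent standard Gaussian vector $g$,

$$\mathbb E\,e^{d\|P_Sw\|^2/4}=\mathbb E\,e^{\sqrt{d/2}\,\langle P_Sg,w\rangle}\le\mathbb E\,e^{\|P_Sg\|^2/4}\le2^{|S|/2}.$$

By Markov's inequality, a set of size $k$ violates the condition with probability at most $(\sqrt2/N^2)^k$. The total failure probability is at most $\sum_{k\ge1}(\sqrt2/N)^k<1/2$. Hoeffding's inequality, followed by conditioning on $\mathcal W$, gives (4). ∎

**Lemma 3.** *For every $w\in\mathcal W$ and $H>0$, there is an $H$-smooth function $f_w$ with $f_w(0)=0$ and $\nabla f_w(0)=0$ such that*

$$|f_w(y+u\xi)-f_w(y)-u\langle w,\xi\rangle|\le\nu/H\qquad\text{for all }y\in\mathbb R^d,\ u\in\mathbb R,\ \xi\in\mathcal U. \tag{5}$$

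**Proof.** It suffices to treat $H=1$ and then replace $f(y)$ by $f(Hy)/H$. Define

$$A(y)=\min_{S\subseteq\mathcal U}\ \min_{z\in\operatorname{span}S}\Big\{\langle w,z\rangle+\tfrac12\|y-z\|^2+\nu|S|\Big\}.$$

Taking $S=\emptyset$ gives $A(y)\le\frac12\|y\|^2$. For the opposite bound, note that $\frac12\|y-z\|^2+\frac12\|y\|^2\ge\frac14\|z\|^2$, and that for $z\in\operatorname{span}S$,

$$\langle w,z\rangle+\tfrac14\|z\|^2\ge-\|P_Sw\|^2\ge-\nu|S|.$$

Thus $A(y)\ge-\frac12\|y\|^2$. We also have

$$A(y+u\xi)-u\langle w,\xi\rangle-\nu\le A(y),\qquad \frac{A(y+p)+A(y-p)}2-\frac{\|p\|^2}2\le A(y). \tag{6}$$

For the first inequality, replace a minimizing pair $(S,z)$ at $y$ by $(S\cup\{\xi\},z+u\xi)$. For the second, use that minimizing pair at both $y+p$ and $y-p$.

Call $\varphi$ *semiconvex* if $\varphi+\frac12\|\cdot\|^2$ is convex. This class is closed under translations, averages, addition of constants, and finite-valued pointwise suprema. Let $f$ be the largest semiconvex function below $A$. Since $-\frac12\|\cdot\|^2$ is a competitor, $f$ exists and $|f(y)|\le\frac12\|y\|^2$.

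By (6), the semiconvex functions

$$y\mapsto f(y+u\xi)-u\langle w,\xi\rangle-\nu,\qquad y\mapsto\frac{f(y+p)+f(y-p)}2-\frac{\|p\|^2}2$$

lie below $A$. By maximality, they lie below $f$.

The first comparison, applied at $(y,u)$ and at $(y+u\xi,-u)$, proves (5). The second says that the continuous function $\frac12\|\cdot\|^2-f$ is midpoint convex, hence convex. So $f$ is $1$-smooth. Finally, $|f(y)|\le\frac12\|y\|^2$ gives $f(0)=0$ and $\nabla f(0)=0$. ∎

We will always apply the lemma with a constant $\delta\in(0,1)$ and

$$H=\frac{16\,\ell}{\delta\sigma\sqrt d},\qquad\text{so that}\qquad\frac\nu H=\frac{\delta\sigma}{2\sqrt d}. \tag{7}$$

By (1), every library frame then satisfies $\|G[f_w](x)-w\|\le\delta$ at every point. The true gradient has norm at most $H\|x\|$.

### 3.2. The hidden-path map

Let $w_0,\dots,w_K$ be unit vectors with

$$|\langle w_j,w_k\rangle|\le1/100\qquad(j\ne k). \tag{8}$$

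Fix a nondecreasing $C^\infty$ function $\theta$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $0\le j<K$, let $V_j=\operatorname{span}(w_j,w_{j+1})$. Define the path

$$\Gamma(v)=w_0+\sum_{j=0}^{K-1}\theta(v-j)(w_{j+1}-w_j).$$

It equals $w_0$ for $v\le0$ and $w_K$ for $v\ge K$. For $v\in[j,j+1]$ it lies on the segment $[w_j,w_{j+1}]$. By (8), $0.7\le\|\Gamma(v)\|\le1$.

To locate a point along the path, put

$$b_j(x)=1-\theta\big(100\operatorname{dist}(x,V_j)^2-1\big),\qquad b=\sum_jb_j,\qquad\chi=\theta(2b-1),\qquad s=\frac{\sum_jj\,b_j}{b}.$$

Thus $b_j=1$ within distance $1/10$ of $V_j$, and $b_j=0$ beyond distance $1/7$. With $\theta_k(x)=\theta(\|x\|-k)$, define

$$T=10\Big\{\big[1-\theta_2+\theta_1(1-\theta_4)b_0\big]w_0+\theta_3(1-\theta_{31})\,\chi\,\Gamma(s-3+6\theta_5)\Big\}. \tag{9}$$

The second term is zero where $\chi=0$. Expanding $\Gamma$ gives $T(x)=\sum_ka_k(x)w_k$ with scalar coefficients $a_k$.

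**Lemma 4.** *Under (8), the following hold.*

1. *The $a_k$ are smooth and vanish for $\|x\|\ge32$. For an absolute constant $C_1$, we have $\sum_k\|\nabla^ma_k(x)\|\le C_1$ for all $x$ and $m=0,1,2,3$.*
2. *If $\|x-T(x)\|\le1/10$, then $\|x-10w_K\|\le1/10$.*
3. *Let $0\le m\le K-3$, and obtain $a_k^{(m)}$ from $a_k$ by setting $b_j=0$ for $j>m$. These functions depend only on $w_0,\dots,w_{m+1}$, and they vanish for $k>m+3$. If $|\langle x,w_k\rangle|\le\|x\|/2$ for all $k>m$, then $a_k=a_k^{(m)}$ near $x$ for every $k$.*

**Proof.** For $\|x\|\ge2$, let $J(x)=\{j:\operatorname{dist}(x,V_j)\le1/7\}$. If $j\notin J(x)$, then $b_j$ vanishes near $x$.

For $j\in J(x)$, write the projection of $x$ onto $V_j$ as $p_j=\beta w_j+\beta'w_{j+1}$. Then $\|p_j\|\ge\frac{13}{14}\|x\|$, and (8) gives $|\beta|+|\beta'|\le\frac32\|p_j\|$. Since $\|p_j\|^2=\langle x,p_j\rangle$,

$$\max\big(|\langle x,w_j\rangle|,|\langle x,w_{j+1}\rangle|\big)\ge\tfrac23\|p_j\|>\|x\|/2. \tag{10}$$

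If $j,k\in J(x)$ and $|j-k|\ge2$, then $|\langle p_j,p_k\rangle|\le\frac9{400}\|p_j\|\|p_k\|$. This forces $\|p_j-p_k\|>1$, although both points are within $1/7$ of $x$. So $J(x)$ is contained in a pair of consecutive indices.

*Part 1.* The factor $\theta_3$ vanishes for $\|x\|\le3$, and $\chi$ vanishes for $b\le1/2$. On the open set $\{\|x\|>2,\ b>1/4\}$, at most two consecutive $b_j$ are locally nonzero. There, $s$ is locally constant or of the form $j+b_{j+1}/(b_j+b_{j+1})$.

The first three derivatives of each $\theta_k$ are bounded by absolute constants. The same holds for each $b_j$, because $\operatorname{dist}(\cdot,V_j)^2$ is a quadratic form with Hessian norm at most $2$ and gradient norm at most $2/7$ on the support of $b_j$. Near any argument, at most three coefficients of $\Gamma$ are nonzero. The product and chain rules give the bound. The statement about the support follows from (9).

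*Part 2.* Let $r=\|x\|$. Since $\|T\|\le30$, we have $r<31$ and $\theta_{31}=0$. If $r\le2$, then $\|T(x)\|\ge10$, which is impossible. So $r>2$, and

$$T(x)\in V_j\quad\Longrightarrow\quad b_j(x)=1,\quad\chi(x)=1,\quad|s(x)-j|\le1. \tag{11}$$

If both terms of (9) are nonzero, then $3<r<5$ and $b_0>0$. In that case $s\le1$ and $\theta_5=0$, so both terms are positive multiples of $w_0$. Hence $T(x)$ always lies in some $V_j$, and $\chi(x)=1$. Three cases remain.

- Let $2<r\le4$. If $r>3$ and $s>3$, then $b_0=0$ and $T(x)\in\mathbb R\,\Gamma(s-3)\subseteq V_{\lfloor s-3\rfloor}$, contrary to (11). Otherwise both terms are nonnegative multiples of $w_0$. Then $b_0=1$ by (11), so $\|T(x)\|\ge10$, which is impossible.
- Let $4<r\le6$. Then $\theta_3=\chi=1$, so $\|T(x)\|\ge7$, which is impossible.
- Let $r>6$. Then $T(x)=10\,\Gamma(s+3)$. If $s+3<K$, this lies in $V_{\lfloor s+3\rfloor}$, contrary to (11). Therefore $T(x)=10w_K$.

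*Part 3.* After the truncation, $s\le m$, so the argument of $\Gamma$ is at most $m+3$. This gives the first assertion. If $\|x\|<2$, then $b_0$ is the only $b_j$ that enters (9) near $x$. If $\|x\|\ge2$, the hypothesis and (10) give $J(x)\subseteq\{0,\dots,m\}$. In both cases the truncation changes nothing near $x$. ∎

### 3.3. Theoretical results

We first show that the radius in Proposition 1(1) is optimal up to a factor $O(\ell)$.

**Theorem 1 (error floor).** *Suppose $\ell\le2^{-12}\sqrt d$ and $\alpha\le2^{-13}/\ell$. For all $0<\tau<L$ and $\sigma>0$, there is $F\in\mathcal F$ such that every run of (2), from every starting point, satisfies*

$$\liminf_{t\to\infty}\|x_t-x^*\|\ge2^{-12}\,\frac{(\kappa-1)\sigma\sqrt d}{\ell}.$$

**Proof.** Take $w\in\mathcal W$, and use (7) with $\delta=1/8$. Put

$$R=\frac1{8H},\qquad P=I-ww^\top,\qquad\tilde f(x)=f_w(Px),$$

and define

$$F(x)=\frac\tau2\|x\|^2+\Lambda\Big(\frac12\|Px\|^2-R\tilde f(x)\Big).$$

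Since $RH\le1$, the function in parentheses is convex and $2$-smooth. Hence $F\in\mathcal F$. Also $\nabla F(0)=0$, so $x^*=0$.

Let $\xi\in\mathcal U$ and $a=\langle w,\xi\rangle$. The points $P(x+u\xi)$ and $Px+u\xi$ are at distance $|au|$, and both have norm at most $\|Px\|+|u|$. By (5) and the bound $\|\nabla f_w(y)\|\le H\|y\|$,

$$|\tilde f(x+u\xi)-\tilde f(x)-au|\le\frac{\delta\sigma}{2\sqrt d}+H|a||u|\big(\|Px\|+|u|\big).$$

Apply (1) along a library frame, and use $\sum_i\langle w,\xi_i\rangle^2=1$. Lemma 1 accounts for a perturbation of the frame, and the resulting bound passes to convex combinations. Thus, for every admissible $G$, the vector $e=w-G[\tilde f](x)$ satisfies

$$\|e\|\le\delta+H\|Px\|+4\sigma H+6\alpha H\sigma\sqrt d\le\frac38+\frac{\|Px\|}{8R}. \tag{12}$$

Exactness on quadratics gives $G[F](x)=\tau x+\Lambda(Px-Rw+Re)$. Projecting (2) by $P$ and using $\Lambda\le\mu$, we obtain

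$$\|Px_{t+1}\|\le\Big(1-\frac78\lambda_t\mu\Big)\|Px_t\|+\frac38\lambda_t\mu R.$$

So $\limsup_t\|Px_t\|\le3R/7$. By (12), $\|e\|\le1/2$ at all sufficiently late iterates. For those iterates,

$$\langle x_{t+1},w\rangle\ge(1-\lambda_t\tau)\langle x_t,w\rangle+\lambda_t\Lambda R/2.$$

Since $\sum_t\lambda_t=\infty$, it follows that

$$\liminf_t\,\langle x_t,w\rangle\ge\frac{\Lambda R}{2\tau}=2^{-12}\,\frac{(\kappa-1)\sigma\sqrt d}{\ell}.\qquad∎$$

For the second theorem, we let the false gradient vary with the point so that it reproduces $T$.

**Lemma 5.** *There is an absolute constant $\delta\in(0,1)$ with the following property. Suppose*

$$\alpha\ell\le\delta^2,\qquad\eta\sqrt d\ge16\,\ell^2/\delta^4. \tag{13}$$

*Let $H$ be given by (7), let $R=\delta\eta/H$, and let $w_0,\dots,w_K\in\mathcal W$ satisfy (8). Define*

$$h(x)=\sum_{k=0}^KR\,a_k(x/R)\,f_{w_k}(x). \tag{14}$$

*Then $h$ is $\eta$-smooth, and for every $x\in\mathbb R^d$ and every admissible $G$,*

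$$\|G[h](x)-R\,T(x/R)\|\le R/20.$$

**Proof.** The symbol $\lesssim$ hides absolute constants that do not depend on $\delta$. Write $A_k(x)=Ra_k(x/R)$, $f_k=f_{w_k}$ and $T_R=\sum_kA_kw_k$. Lemma 4 gives

$$\sum_k\|\nabla^mA_k\|\lesssim R^{1-m},\qquad m=0,1,2,3. \tag{15}$$

Since $R=\delta^2\eta\sigma\sqrt d/(16\ell)$, the assumptions (13) give $\ell\sigma/\delta\le\delta R$ and $\alpha\ell/\delta\le\delta$. Consequently,

$$HR^2+\sigma\sqrt{\nu d}+H\sigma^2\sqrt d+\alpha HR\sigma\sqrt d\lesssim\delta R. \tag{16}$$

The function $h$ has a Lipschitz gradient and vanishes outside the ball of radius $32R$. On the ball of radius $33R$, we have $|f_k|\lesssim HR^2$, $\|\nabla f_k\|\lesssim HR$, and $\|\nabla^2f_k\|\le H$ almost everywhere. By (15) and the product rule,

$$|h|\lesssim HR^3,\qquad\|\nabla^2h\|\lesssim HR=\delta\eta\quad\text{almost everywhere}. \tag{17}$$

Thus $h$ is $\eta$-smooth when $\delta$ is small.

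Now let $G$ use a library frame, and let $\xi$ be one of its rows.

*Case $\|x\|\ge33R$.* Here $T_R(x)=0$, and $h(x+u\xi)=0$ for $|u|\le R$. So $|h(x+u\xi)|\lesssim H|u|^3$ for all $u$. By (1) and (16), $\|G[h](x)\|\lesssim H\sigma^2\sqrt d\lesssim\delta R$.

*Case $\|x\|<33R$.* Keep $x$ fixed and put $\psi(y)=\sum_kf_k(x)A_k(y)$. By (15), $\|\nabla\psi\|\lesssim HR^2$ and $\|\nabla^3\psi\|\lesssim H$ everywhere. We have

$$h(x+u\xi)=\psi(x+u\xi)+\sum_kA_k(x+u\xi)\big[f_k(x+u\xi)-f_k(x)\big].$$

We make three replacements on the right-hand side.

- Replace each bracket by $u\langle w_k,\xi\rangle$. By (5), (7) and (15), the total error is $\lesssim R\delta\sigma/\sqrt d$.
- In the resulting sum, replace $A_k(x+u\xi)$ by $A_k(x)$. Since $|\langle w_k,\xi\rangle|\le\sqrt\nu$, the error is $\lesssim\sqrt\nu\,u^2$.
- Replace $\psi$ by its quadratic Taylor polynomial at $x$. The error is $\lesssim H|u|^3$.

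What remains is a quadratic polynomial in $u$ with linear coefficient $\langle T_R(x)+\nabla\psi(x),\xi\rangle$. Applying (1) to each row and using (16),

$$\|G[h](x)-T_R(x)\|\lesssim HR^2+\delta R+\sigma\sqrt{\nu d}+H\sigma^2\sqrt d\lesssim\delta R.$$

In both cases, Lemma 1 and (17) show that perturbing the frame adds an error $\lesssim\alpha HR\sigma\sqrt d\lesssim\delta R$. Convex combinations preserve the bound. A sufficiently small absolute $\delta$ makes the total at most $R/20$. ∎

**Theorem 2 (exponential barrier to stationarity).** *There are absolute constants $c,C>0$ with the following property. Suppose $\alpha\le c/\ell$ and*

$$\frac{L-\tau}{L+\tau}\ge\frac{C\ell^2}{\sqrt d}.$$

*Then there is a probability distribution on $\mathcal F$ under which every randomized algorithm making at most $e^{cd}$ evaluations of $F$ and $\nabla F$, at arbitrary points, has probability at most $e^{-cd}$ of returning a point $x$ such that*

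$$\|G[F](x)\|\le c\,\frac{(L-\tau)\sigma\sqrt d}{\ell}\quad\text{for some admissible }G. \tag{18}$$

**Proof.** Take $\delta$ from Lemma 5, let $c=\min(10^{-5},\delta^2/640)$, and let $C\ge16/\delta^4$. Then (13) holds. Since $\eta<1$, we have $d\ge C^2$, so we may assume that $d$ is large.

Let $Q=\lfloor e^{cd}\rfloor$ and $K=3Q+1$. Draw $w_0,\dots,w_K$ independently and uniformly from $\mathcal W$. If (8) holds, put

$$F(x)=\mu\Big(\frac12\|x\|^2-h(x)\Big),$$

with $h$ as in (14). Otherwise put $F=\frac\mu2\|\cdot\|^2$. By Lemma 5, $F\in\mathcal F$ in both cases.

Suppose that (8) and (18) hold. The tolerance in (18) is at most $\delta^2B/(640\ell)=\mu R/20$. Since $G[F](x)=\mu(x-G[h](x))$, Lemma 5 gives $\|x/R-T(x/R)\|\le1/10$. By Lemma 4(2), $\|x/R-10w_K\|\le1/10$. In particular,

$$\langle x,w_K\rangle>\|x\|/2. \tag{19}$$

It remains to show that (19) is unlikely. Condition on the algorithm's randomness, and pad its run to exactly $Q$ queries. Let $F^{(m)}=\mu(\frac12\|\cdot\|^2-h^{(m)})$, where $h^{(m)}$ is (14) with $a_k^{(m)}$ in place of $a_k$. This formula defines a differentiable function whether or not (8) holds, and it depends only on $w_0,\dots,w_{m+3}$.

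Consider a simulated run in which query $i$ is answered using $F^{(3(i-1))}$. Call its queries $y_1,\dots,y_Q$ and its output $y_{Q+1}$. By induction, $y_i$ is a function of $w_0,\dots,w_{3(i-1)}$. It is therefore independent of all later vectors.

Let $\mathcal E$ be the event that (8) holds and that

$$|\langle y_i,w_k\rangle|\le\|y_i\|/2\qquad\text{for all }1\le i\le Q+1\text{ and }k>3(i-1).$$

By (4) and a union bound, for large $d$,

$$\Pr(\mathcal E^c)\le8(K+1)^2e^{-d/20000}\le200\,e^{2cd-d/20000}\le e^{-cd}.$$

On $\mathcal E$, Lemma 4(3) shows that $F=F^{(3(i-1))}$ near $y_i$ for each $i\le Q$. By induction, the real run coincides with the simulated one. Since $K>3Q$, its output violates (19), and hence violates (18). ∎

Two comparisons conclude the section. First, Theorem 1 and strong convexity show that DGS descent can guarantee an asymptotic optimality gap of $\varepsilon$ only if

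$$\sigma=O\Big(\frac{\ell}{L-\tau}\sqrt{\frac{\tau\varepsilon}{d}}\Big).$$

For fixed $\tau<L$, the requirement $\sigma=O(\sqrt{\varepsilon/d})$ of Zhang et al. (2020) is thus necessary up to the factor $\ell$.

Second, for $n=1$, both thresholds in Theorem 2 are optimal up to constants. The tolerance cannot be raised to $3B$, by Proposition 1(2). The hypothesis $\eta\ge C/\sqrt d$ cannot be weakened to $\eta\ge1/(2\sqrt d)$, by Proposition 1(4).

## 4. Examples

We apply the theorems to three ways of choosing frames, with $\kappa>1$ fixed and $d$ large.

**The original DGS-ES algorithm.** Consider Algorithm 1 of Zhang et al. (2020) with radii in $[\sigma/2,2\sigma]$ and orthonormal frames within a small absolute distance of the identity. Here $n=\ell=1$. With their step $1/(8L)$, its worst-case asymptotic distance from the minimizer is $\Theta((\kappa-1)\sigma\sqrt d)$ for every $M\ge2$.

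That algorithm perturbs its frame only when the DGS-gradient norm falls below a tolerance $\gamma$. Suppose $\gamma\le cB$. On the distribution of Theorem 2, with probability at least $1-e^{-cd}$, no perturbation occurs during the first $\lfloor e^{cd}/(Md)\rfloor$ iterations. Momentum and line searches cannot avoid the exponential evaluation cost.

**Polynomially many frames.** For any library of size $d^{O(1)}$, we have $\ell=O(\log d)$. Cycling through the frames, averaging them, or selecting the best one at each point improves either accuracy threshold by at most a factor $O(\log d)$.

**Pseudorandom frames.** If each frame is determined by the $b$-bit state of a fixed generator, then $\ell\le b+\log d$. By Theorem 1, a guarantee that improves the radius $B/\tau$ by a factor $d^\epsilon$, with $0<\epsilon\le1/2$, requires $b=\Omega(d^\epsilon)$.

## 5. Discussion on the limitations of the results

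(a) *Stationarity and minimization differ.* Every objective in Theorem 2 has its minimizer at the origin. What is hard is making the DGS-gradient small at the prescribed scale. Neither theorem applies to a method that lets $\sigma$ tend to zero, and Theorem 1 covers only iterations of the form (2).

(b) *The library must precede the objective.* Theorem 2 would fail at tolerance $cB$ if all frames were allowed. For a common rule, the function $\xi\mapsto\mathcal D[u\mapsto F(x^*+u\xi)]$ is odd and $4\Lambda\sigma$-Lipschitz on the sphere, as in Lemma 1. The spherical Poincaré inequality then gives $\mathbb E\|G[F](x^*)\|^2\le8(L-\tau)^2\sigma^2$ for a fresh, uniformly random frame.

(c) *Logarithms and constants.* We have not determined the optimal dependence on $n$, either in the accuracy thresholds or in the hypothesis of Theorem 2. The constants are not optimized. The results are worst-case statements in high dimension and do not predict performance on particular benchmarks.
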